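\documentclass[paper=a4, fontsize=11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2.85cm,bottom=2.85cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ppart}[1]{\medskip\noindent\textbf{Part (#1).}}

\begin{document}

\title{A Short Proof of the Ehring--Azmi--Haasdonk Theorem on Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
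\noindent Policy iteration (PI) approximates an optimal feedback law by solving a sequence of linear equations, the generalized Hamilton--Jacobi--Bellman (GHJB) equations. Ehring, Azmi and Haasdonk studied it for smooth control-affine problems on an infinite horizon, with positive-definite state cost and quadratic control cost. They showed that PI, started from a smooth admissible controller, is well posed and monotone, either on nested bounded domains or, if the optimal value function is radially unbounded, on the whole space. They also showed that it converges locally in $C^1$ on every subdomain of the limiting domain that is invariant under an optimal controller and on which the gradients and Hessians of the iterates are locally uniformly bounded. We give a short, self-contained proof of these results. The derivative of a cost is again a cost, for a stable system of twice the dimension, and this yields smoothness without estimating any higher derivative of the flow. Admissibility, monotonicity and optimality of the limit then come from one algebraic identity. The proof covers both settings at once, does not need the gradient bound, and allows the Hessian of the state cost to be singular at the origin.
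\end{abstract}

\noindent\textbf{\textit{Key words---}} policy iteration, optimal feedback, Hamilton--Jacobi--Bellman equation, tangent system

\noindent\textbf{\textit{MSC---}} 49L20, 49N35, 49L12, 34D20

\section{Introduction}

Optimal feedback laws for nonlinear systems are usually computed from a value function (VF). We consider the optimal VF
\begin{gather}
v^*(x)=\inf_{\bu\in\mathcal U_\infty}J(x,\bu),\qquad
J(x,\bu):=\int_0^\infty\bigl[h(\bx(t))+\|\bu(t)\|_R^2\bigr]\dd t,
\tag{OCP}\label{eq:OCP}\\
\dot\bx(t)=f(\bx(t))+g(\bx(t))\bu(t),\qquad \bx(0)=x\in\R^N. \label{eq:ODE}
\end{gather}
Here $\mathcal U_\infty=L^\infty([0,\infty),\R^M)$ and $\|a\|_R^2=\ip{a}{Ra}$, and $J(x,\bu)=\infty$ if the solution of \eqref{eq:ODE} does not exist for all $t\ge0$. Smooth means $C^\infty$, and a domain is a non-empty connected open set. The following assumption is in force throughout.

\begin{assumption}\label{as:data}
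The maps $f\colon\R^N\to\R^N$, $g\colon\R^N\to\R^{N\times M}$ and $h\colon\R^N\to\R$ are smooth, with $f(0)=0$, $h(0)=0$ and $h(x)>0$ for $x\ne0$. The matrix $R$ is symmetric and positive-definite.
\end{assumption}

\noindent Policy iteration (PI) alternates between two steps. Given a feedback $u$, the evaluation step computes its cost $v_u$ by solving the generalized Hamilton--Jacobi--Bellman equation
\begin{equation}\tag{GHJB}\label{eq:GHJB}
\ip{\nabla v_u}{f+gu}+h+\|u\|_R^2=0\quad\text{on }\Omega,\qquad v_u(0)=0.
\end{equation}
The improvement step replaces $u$ by
\begin{equation}\label{eq:update}
u^+:=-\tfrac12R^{-1}g^\top\nabla v_u .
\end{equation}
To repeat these steps, one needs $v_u$ to be differentiable, and one needs a domain that the trajectories of $u^+$ do not leave.

In continuous time the method goes back to the 1960s; see Leake and Liu \cite{LeakeLiu} and, for linear systems, Kleinman \cite{Kleinman}. The analyses in \cite{SaridisLee,JiangJiang,KunduKunisch} take differentiability of the iterates as a hypothesis. Lee, Park and Choi \cite{LeeParkChoi} update the domain together with the policy in order to preserve invariance, and Meng et al.\ \cite{Meng} study the iteration in a viscosity framework. Ehring, Azmi and Haasdonk \cite[Theorems 4.3--4.5]{EAH} derive smoothness and invariance at every step from a smooth admissible initial controller. They obtain local $C^1$ convergence wherever the optimal trajectories remain in the computational domain and the first two derivatives of the iterates are locally uniformly bounded. Theirs is the only proof of the full statement that we know of.

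The purpose of this paper is to prove that statement more simply. Three arguments are replaced.
\begin{itemize}
\item \textbf{Smoothness.} In \cite{EAH}, every derivative of the flow is shown to decay exponentially, by a perturbation lemma, the multivariate Fa\`a di Bruno formula and variation of constants. The cost is then differentiated under the improper integral. We observe instead that the derivative of a cost is a cost for the tangent system, which satisfies the same hypotheses as the original system. Only the estimate of order zero is needed (Lemma~\ref{lem:tangent}).
\item \textbf{Admissibility.} In \cite{EAH}, this step rests on a lemma about the boundaries of sublevel sets and on a matrix Lyapunov equation obtained by Taylor expansion. We add a multiple of $v_u$ to a Lyapunov function of the \emph{old} closed loop. This gives exponential stability of the new one, and convergence of its trajectories then follows from the finiteness of their cost (Theorem~\ref{thm:improve}).
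\item \textbf{Convergence.} In \cite{EAH}, subsequences are extracted and identified with the theorems of Arzel\`a--Ascoli and Dini, and the whole space needs an additional argument. We show directly that the gradients converge, and pass to the limit in the identity already used for admissibility (Theorem~\ref{thm:conv}).
\end{itemize}
The second change also repairs a step of \cite{EAH} that requires $h$ to have a non-singular Hessian at the origin, which Assumption~\ref{as:data} does not provide.

The ingredients have precedents. Induction through the tangent system is the classical proof of smooth dependence on initial data over finite time intervals \cite[\S32]{Arnold}; here it is applied to convergence as the horizon tends to infinity. Smoothness of integral Lyapunov functions is known from converse Lyapunov theory \cite[Theorem 2.46]{Giesl}, and decay along the tangent system is studied in \cite{Andrieu}. Completing the square and integrating along trajectories is standard in PI \cite{SaridisLee,KunduKunisch,EAH}. Deducing stability from the term $\|u^+-u\|_R^2$ is a nonlinear version of a familiar argument for Newton's method for Riccati equations \cite[Chapter 9]{LancasterRodman}. Difference quotients are used for the gradients in \cite[Proposition 2]{KunduKunisch}, where the limit is assumed to be $C^1$. None of these results is invoked below. We use only calculus and the basic theory of ordinary differential equations, including the fact that a smooth vector field has a smooth flow whose derivative solves the variational equation \cite[Chapter V]{Hartman}.

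Section~\ref{sec:GHJB} treats the evaluation step and Section~\ref{sec:adm} the improvement step. Section~\ref{sec:conv} states and proves the main theorems, and Section~\ref{sec:concl} concludes. The appendix proves the one textbook lemma that we need.

\section{Smooth solutions of the GHJB equation}\label{sec:GHJB}

Let $l$ be a smooth vector field near $0\in\R^n$, with flow $\varphi_t$. We call $l$ \emph{exponentially stable} if there are $C,\mu>0$ such that $\|\varphi_t(x)\|\le Ce^{-\mu t}\|x\|$ for all $t\ge0$ and all $x$ in some neighborhood of $0$. The next definition is \cite[Definition 2.1]{EAH}, with smoothness of the controller included.

\begin{definition}[Admissible pair]
Let $\Omega\subset\R^N$ be a domain containing $0$, and let $u\colon\Omega\to\R^M$ be smooth with $u(0)=0$. The pair $(u,\Omega)$ is \emph{admissible} if $f+gu$ is exponentially stable and each of its trajectories starting in $\Omega$ stays in $\Omega$ for all $t\ge0$ and tends to $0$.
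\end{definition}

\noindent We need two lemmas. The first is Lyapunov's classical criterion; see, e.g., \cite[Chapter 4]{Khalil}.

\begin{lemma}\label{lem:lyap}
For a smooth vector field $l$ near $0\in\R^n$ with $l(0)=0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $l$ is exponentially stable;
\item[(b)] $Dl(0)$ is Hurwitz, i.e., all its eigenvalues have negative real part;
\item[(c)] there are $\gamma>0$ and a smooth function $W$ with $W(0)=0$ such that, near $0$,
\[
W(x)\ge\gamma\|x\|^2\qquad\text{and}\qquad\ip{\nabla W(x)}{l(x)}\le-\gamma\|x\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\noindent The second lemma supplies all the regularity. Its cost density $r$ may change sign and its dimension $n$ is arbitrary, which is what allows the induction to close.

\begin{lemma}\label{lem:tangent}
Let $l$ be a smooth, exponentially stable vector field near $0\in\R^n$, and let $r$ be a smooth function near $0$ with $r(0)=0$. Set
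\begin{equation}\label{eq:VT}
V_T(x):=\int_0^T r(\varphi_t(x))\dd t .
\end{equation}
For every $k\in\mathbb N_0$ there is a neighborhood of $0$ on which $V_T$ and its derivatives up to order $k$ converge uniformly as $T\to\infty$. In particular, $\lim_{T\to\infty}V_T$ is $C^k$ near $0$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $n$, $l$ and $r$ at once. The case $k=0$ holds because $|r(\varphi_t(x))|\le C'e^{-\mu t}$ for all $t\ge0$, uniformly for $x$ near $0$.

Assume the claim for $k$. Near $(0,0)\in\R^{2n}$, define the tangent system and its cost density by
\[
\tilde l(x,\xi):=\bigl(l(x),\,Dl(x)\xi\bigr),\qquad \tilde r(x,\xi):=Dr(x)\xi .
\]
Both are smooth and vanish at $(0,0)$, and $D\tilde l(0,0)=\operatorname{diag}\bigl(Dl(0),Dl(0)\bigr)$. By Lemma~\ref{lem:lyap}, $\tilde l$ is exponentially stable. Its flow is $(x,\xi)\mapsto(\varphi_t(x),D\varphi_t(x)\xi)$, so the integral \eqref{eq:VT} for the pair $(\tilde l,\tilde r)$ is
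\[
\int_0^T Dr(\varphi_t(x))\,D\varphi_t(x)\xi\dd t=DV_T(x)\xi .
\]
By the induction hypothesis, this function converges uniformly, with its derivatives up to order $k$, on some set $\{\|x\|<\delta,\ \|\xi\|<2\delta\}$. Taking $\xi=\delta e_i$ shows that each $\partial_iV_T$ does the same on $\{\|x\|<\delta\}$. Together with the case $k=0$, this is the claim for $k+1$.
\end{proof}

\noindent The neighborhood may shrink as $k$ grows. This is harmless, because every trajectory eventually enters it.

\begin{theorem}\label{thm:eval}
Let $(u,\Omega)$ be admissible, let $\varphi_t$ be the flow of $f+gu$, and put $r:=h+\|u\|_R^2$. Then $v_u(x):=\int_0^\infty r(\varphi_t(x))\dd t$ has the following properties.
\begin{enumerate}
\item It is finite and smooth on $\Omega$.
\item It is the only $C^1$ solution of \eqref{eq:GHJB}.
\item It is positive on $\Omega\setminus\{0\}$, and $v_u\ge v^*$ on $\Omega$.
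\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} For every $T\ge0$, the maps $V_T$ and $\varphi_T$ are smooth on $\Omega$, and
\begin{equation}\label{eq:DP}
v_u=V_T+v_u\circ\varphi_T .
\end{equation}
Fix $x\in\Omega$ and $k\in\mathbb N_0$. By Lemma~\ref{lem:tangent}, $v_u$ is finite and $C^k$ on an open neighborhood of $0$. Choose $T$ such that $\varphi_T(x)$ lies in it. Then \eqref{eq:DP} shows that $v_u$ is finite and $C^k$ near $x$.

\ppart{2} We have $v_u(0)=0$, and differentiating \eqref{eq:DP} at $T=0$ gives \eqref{eq:GHJB}. Conversely, integrating \eqref{eq:GHJB} along a trajectory shows that any $C^1$ solution $w$ satisfies $w=V_T+w\circ\varphi_T$. Letting $T\to\infty$ gives $w=v_u$.

\ppart{3} The integrand is continuous and non-negative, and it is positive at $t=0$ if $x\neq0$. The control $t\mapsto u(\varphi_t(x))$ is continuous and tends to $0$, so it belongs to $\mathcal U_\infty$. Its cost is $v_u(x)$.
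\end{proof}

\section{Admissibility of the improved controller}\label{sec:adm}

Let $(u,\Omega)$ be admissible and let $u^+$ be given by \eqref{eq:update}. Since $g^\top\nabla v_u=-2Ru^+$, every $a\in\R^M$ satisfies $\ip{\nabla v_u}{ga}+\|a\|_R^2=\|a-u^+\|_R^2-\|u^+\|_R^2$. Subtracting the case $a=u(x)$ and using \eqref{eq:GHJB}, we obtain the identity on which the rest of the paper is based:
\begin{equation}\label{eq:key}
\ip{\nabla v_u}{f+ga}+h+\|a\|_R^2=\|a-u^+\|_R^2-\|u-u^+\|_R^2\qquad\text{on }\Omega .
\end{equation}

\begin{definition}[Updated domain]\label{def:domain}
For $c>0$ let $S_c:=\{x\in\Omega\mid v_u(x)<c\}$. The set $\Omega^+$ is the union of all $S_c$ whose closure is a compact subset of $\Omega$.
\end{definition}

\begin{lemma}\label{lem:liminf}
If $\bx\colon[0,\infty)\to\R^N$ is continuous and bounded and $\int_0^\infty h(\bx(t))\dd t<\infty$, then $\bx(T_j)\to0$ for some sequence $T_j\to\infty$.
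\end{lemma}
\begin{proof}
Otherwise $\bx(t)$ eventually stays in a compact set that does not contain $0$. On this set $h$ has a positive minimum, so the integral diverges.
\end{proof}

\begin{theorem}\label{thm:improve}
If $(u,\Omega)$ is admissible, then so is $(u^+,\Omega^+)$, and $v_{u^+}\le v_u$ on $\Omega^+$.
\end{theorem}

\begin{proof}
Write $v:=v_u$, $d:=u^+-u$, $l:=f+gu$ and $l^+:=f+gu^+=l+gd$. By Theorem~\ref{thm:eval}, $v$ is smooth and minimal at $0$, so $u^+$ is smooth and $u^+(0)=0$. Taking $a=u^+(x)$ in \eqref{eq:key} gives
\begin{equation}\label{eq:decrease}
\ip{\nabla v}{l^+}=-h-\|u^+\|_R^2-\|d\|_R^2 .
\end{equation}

\medskip\noindent\textbf{The open set $\Omega^+$ contains $0$.}
Take a closed ball $B\subset\Omega$ centered at $0$, and let $c:=\min_{\partial B}v>0$. A trajectory of $l$ starting at $x\in\Omega\setminus B$ crosses $\partial B$, and $v$ does not increase along it. Hence $v(x)\ge c$. Thus $S_c\subset B$, and so $0\in S_c\subset\Omega^+$.

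\medskip\noindent\textbf{Exponential stability.}
Let $W$ and $\gamma$ be given by Lemma~\ref{lem:lyap}(c) for the old field $l$. Since $W$ is minimal at $0$, we have $\nabla W(x)=O(\|x\|)$. Therefore, near $0$,
\[
\ip{\nabla W}{l^+}\le-\gamma\|x\|^2+C\|x\|\,\|d\|_R\le-\frac\gamma2\|x\|^2+\kappa\|d\|_R^2,\qquad\kappa:=\frac{C^2}{2\gamma},
\]
for some $C>0$. By \eqref{eq:decrease} and $v\ge0$, the function $W+\kappa v$ satisfies Lemma~\ref{lem:lyap}(c) for $l^+$, with constant $\gamma/2$. Hence $l^+$ is exponentially stable.

\medskip\noindent\textbf{Invariance, attraction and cost.}
Let $x\in S_c$, where $S_c$ has compact closure in $\Omega$, and let $\bx$ be the trajectory of $l^+$ starting at $x$. As long as it exists in $\Omega$, \eqref{eq:decrease} gives
\begin{equation}\label{eq:cost}
v(\bx(T))+\int_0^T\bigl[h(\bx(t))+\|u^+(\bx(t))\|_R^2\bigr]\dd t\le v(x)<c .
\end{equation}
So $\bx$ stays in $S_c$, and therefore exists for all $t\ge0$. By \eqref{eq:cost} and Lemma~\ref{lem:liminf}, it comes arbitrarily close to $0$. By exponential stability, it then tends to $0$. These trajectories join every point of $\Omega^+$ to $0$ within $\Omega^+$, so $\Omega^+$ is connected. Thus $(u^+,\Omega^+)$ is admissible, and letting $T\to\infty$ in \eqref{eq:cost} gives $v_{u^+}(x)\le v(x)$.
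\end{proof}

\noindent No information on Hessians at the origin was used. The proof of \cite[Theorem 3.4(3)]{EAH} infers that the Hessians of $h$ and $v_u$ at $0$ are positive-definite because these functions are positive away from $0$. This inference can fail. For $N=M=1$, $f(x)=-x$, $g=R=1$, $h(x)=x^4$ and $u=0$, we have $v_u(x)=x^4/4$, and both Hessians vanish at $0$. The argument above shows that the conclusion drawn in \cite{EAH} is nevertheless correct.

\section{Well-posedness and convergence of the iteration}\label{sec:conv}

We now iterate the two steps. Since we study the whole sequence of iterates, no stopping rule is imposed.

\begin{algorithm}[PI with domain update]\label{alg}
Start from a pair $(u_0,\Omega_{-1})$. For $s=0,1,2,\dots$:
\begin{enumerate}
\item[(1)] let $v_s$ solve \eqref{eq:GHJB} for $u_s$ on $\Omega_{s-1}$;
\item[(2)] set $u_{s+1}:=-\frac12R^{-1}g^\top\nabla v_s$;
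\item[(3)] let $\Omega_s$ be the set given by Definition~\ref{def:domain} for the pair $(u_s,\Omega_{s-1})$.
\end{enumerate}
\end{algorithm}

\noindent For bounded $\Omega_{-1}$, these are the domains of \cite[Definition 4.1]{EAH}. Indeed, the levels $c$ allowed in Definition~\ref{def:domain} form an interval with endpoints $0$ and $\bar c\in(0,\infty]$, so $\Omega_s=\{v_s<\bar c\}$. The set in \cite{EAH} is the union over $\nu\in(0,1)$ of the sets $\{v_s<\nu\min(\bar c,(1-\nu)^{-1})\}$, and these levels increase to $\bar c$ as $\nu\to1$.

\begin{assumption}\label{as:start}
The pair $(u_0,\Omega_{-1})$ is admissible, and one of the following holds:
\begin{enumerate}
\item[(B)] $\Omega_{-1}$ is bounded;
\item[(G)] $\Omega_{-1}=\R^N$, and $v^*(x)\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:wellposed}
Under Assumptions~\ref{as:data} and~\ref{as:start}, the following hold for every $s\in\mathbb N_0$.
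\begin{enumerate}
\item The pair $(u_s,\Omega_{s-1})$ is admissible, and Step~(1) has exactly one $C^1$ solution $v_s$, which is smooth.
\item We have $v^*\le v_{s+1}\le v_s$ on $\Omega_s$.
\item In case (G), $\Omega_s=\R^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (1) and (2) follow by induction from Theorems~\ref{thm:eval} and~\ref{thm:improve}. For Part (3), suppose that $\Omega_{s-1}=\R^N$. Since $v_s\ge v^*$, every set $\{v_s<c\}$ is bounded. Hence all levels $c$ are allowed in Definition~\ref{def:domain}, and $\Omega_s=\R^N$.
\end{proof}

\noindent All iterates are defined on $\Omega_\infty:=\bigcap_{s\ge0}\Omega_s$. We can now prove the main result.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:data} and~\ref{as:start} hold, and let $\Omega^*\subset\Omega_\infty$ be a domain such that
\begin{enumerate}
\item[(a)] for each $x\in\Omega^*$, the infimum in \eqref{eq:OCP} is unchanged if it is restricted to controls whose trajectories stay in $\Omega^*$;
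\item[(b)] the Hessians of the $v_s$ are bounded on each compact subset of $\Omega^*$, uniformly in $s$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item We have $v^*\in C^1(\Omega^*)$. With $u^*:=-\frac12R^{-1}g^\top\nabla v^*$, every compact $K\subset\Omega^*$ satisfies
\[
\lim_{s\to\infty}\|v_s-v^*\|_{C^1(K)}=0\qquad\text{and}\qquad\lim_{s\to\infty}\|u_s-u^*\|_{C^0(K)}=0 .
\]
\item Every optimal control $\bu$ whose trajectory $\bx$ stays in $\Omega^*$ satisfies $\bu(t)=u^*(\bx(t))$ for almost all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:wellposed}, the $v_s$ decrease pointwise on $\Omega^*$ to a function $v_\infty$ with $0\le v^*\le v_\infty\le v_0$.

\medskip\noindent\textbf{Convergence of the gradients.}
Let $B\subset\Omega^*$ be a closed ball, and let $C$ bound the norms of the Hessians on a slightly larger closed ball in $\Omega^*$. For $x\in B$, all small $\delta>0$ and all $s$, Taylor's formula gives
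\[
\Bigl|\partial_iv_s(x)-\frac{v_s(x+\delta e_i)-v_s(x)}{\delta}\Bigr|\le\frac{C\delta}{2}.
\]
The quotient converges as $s\to\infty$, so $\limsup_{s,m\to\infty}|\partial_iv_s(x)-\partial_iv_m(x)|\le C\delta$. As $\delta$ is arbitrary, the gradients converge pointwise on $B$. They share the Lipschitz constant $C$, so they converge uniformly on $B$. Consequently $v_\infty\in C^1(\Omega^*)$, and on compact subsets of $\Omega^*$ we have $v_s\to v_\infty$ in $C^1$ and $u_s\to u_\infty:=-\frac12R^{-1}g^\top\nabla v_\infty$ uniformly.

\medskip\noindent\textbf{Identification of the limit.}
Apply \eqref{eq:key} with $u=u_s$ and let $s\to\infty$. The last term tends to zero, which leaves
\begin{equation}\label{eq:keylimit}
\ip{\nabla v_\infty}{f+ga}+h+\|a\|_R^2=\|a-u_\infty\|_R^2\qquad\text{on }\Omega^*,\text{ for all }a\in\R^M .
\end{equation}
Let $x\in\Omega^*$, and let $\bu\in\mathcal U_\infty$ be a control of finite cost whose trajectory $\bx$ stays in $\Omega^*$. This trajectory is bounded. In case (B) this is clear, and in case (G) it follows from $v^*(\bx(t))\le J(\bx(t),\bu(t+\cdot))\le J(x,\bu)$. Lemma~\ref{lem:liminf} gives $T_j\to\infty$ with $\bx(T_j)\to0$, and then
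\[
0\le v_\infty(\bx(T_j))\le v_0(\bx(T_j))\to0 .
\]
Now integrate \eqref{eq:keylimit} along $\bx$ over $[0,T_j]$, with $a=\bu(t)$, and let $j\to\infty$. The result is
\begin{equation}\label{eq:verification}
J(x,\bu)=v_\infty(x)+\int_0^\infty\|\bu(t)-u_\infty(\bx(t))\|_R^2\dd t .
\end{equation}
Taking the infimum over all such $\bu$ and using (a), we get $v^*(x)\ge v_\infty(x)$. Hence $v_\infty=v^*$ and $u_\infty=u^*$, which proves Part (1). If $\bu$ is optimal, the integral in \eqref{eq:verification} must vanish, which proves Part (2).
\end{proof}

\noindent These two theorems contain Theorems 4.3--4.5 of \cite{EAH}. Theorem~\ref{thm:wellposed} gives the well-posedness and monotonicity statements. For convergence on bounded domains, \cite[Theorem 4.4]{EAH} assumes an optimal controller that leaves $\Omega^*$ invariant, and this implies (a). On the whole space \cite[Theorem 4.5]{EAH}, take $\Omega^*=\R^N$. Then (a) holds trivially, so no optimal controller has to be assumed. In both cases (b) is one of the two uniform bounds assumed in \cite{EAH}; the other, on the gradients, is not needed.

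Finally, the limit $u^*$ is the optimal controller of \cite{EAH}. It is given by the same formula \cite[(1.5)]{EAH}. Moreover, any continuous optimal feedback that leaves $\Omega^*$ invariant equals $u^*$, as one sees by applying Part (2) to the trajectory from $x$ and letting $t\to0$.

\section{Conclusion and outlook}\label{sec:concl}

The well-posedness and convergence results of \cite{EAH} follow from two facts. Passing to the tangent system preserves exponential stability, which makes every iterate smooth. The identity \eqref{eq:key} then gives admissibility, monotonicity and, under hypotheses (a) and (b) of Theorem~\ref{thm:conv}, convergence to the optimal VF.

Two questions raised in \cite{EAH} are not answered here. The Hessian bound remains a hypothesis on the iterates rather than on the data. Also, in the bounded setting we have not excluded that $\Omega_\infty=\{0\}$. Conditions on $f$, $g$, $h$ and $u_0$ that settle either point would make the convergence theorem easier to apply.

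\begin{thebibliography}{99}

\bibitem{Andrieu} V.~Andrieu. Lyapunov functions obtained from first order approximations. arXiv:1511.06588, 2015.

\bibitem{Arnold} V.~I. Arnold. \emph{Ordinary Differential Equations}. Springer, 1992.

\bibitem{EAH} T.~Ehring, B.~Azmi, and B.~Haasdonk. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.

\bibitem{Giesl} P.~Giesl. \emph{Construction of Global Lyapunov Functions Using Radial Basis Functions}. Lecture Notes in Mathematics 1904. Springer, 2007.

\bibitem{Hartman} P.~Hartman. \emph{Ordinary Differential Equations}. SIAM, 2nd edition, 2002.

\bibitem{JiangJiang} Y.~Jiang and Z.-P. Jiang. \emph{Robust Adaptive Dynamic Programming}. Wiley, 2017.

\bibitem{Khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, 3rd edition, 2002.

\bibitem{Kleinman} D.~L. Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Trans. Automat. Control}, 13:114--115, 1968.

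\bibitem{KunduKunisch} S.~Kundu and K.~Kunisch. Policy iteration for Hamilton--Jacobi--Bellman equations with control constraints. arXiv:2004.03558, 2020.

\bibitem{LancasterRodman} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{LeakeLiu} R.~J. Leake and R.-W. Liu. Construction of suboptimal control sequences. \emph{SIAM J. Control}, 5:54--63, 1967.

\bibitem{LeeParkChoi} J.~Y. Lee, J.~B. Park, and Y.~H. Choi. Invariantly admissible policy iteration for a class of nonlinear optimal control problems. arXiv:1402.4187, 2014.

\bibitem{Meng} Y.~Meng, R.~Zhou, A.~Mukherjee, M.~Fitzsimmons, C.~Song, and J.~Liu. Physics-informed neural network policy iteration: algorithms, convergence, and verification. arXiv:2402.10119, 2024.

\bibitem{SaridisLee} G.~N. Saridis and C.-S.~G. Lee. An approximation theory of optimal control for trainable manipulators. \emph{IEEE Trans. Systems Man Cybernet.}, 9:152--159, 1979.

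\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:lyap}}\label{app}

Let $A:=Dl(0)$.

\medskip\noindent\textbf{(a)$\Rightarrow$(b).} By the variational equation, $e^{tA}\xi=\lim_{\delta\to0}\varphi_t(\delta\xi)/\delta$ for each $t\ge0$. Hence $\|e^{tA}\|\le Ce^{-\mu t}$, and $A$ is Hurwitz.

\medskip\noindent\textbf{(b)$\Rightarrow$(c).} The quadratic form $W(x):=\int_0^\infty\|e^{tA}x\|^2\dd t$ is positive-definite and satisfies $\ip{\nabla W(x)}{Ax}=-\|x\|^2$. Since $l(x)=Ax+O(\|x\|^2)$, condition (c) holds for small $\gamma$.

\medskip\noindent\textbf{(c)$\Rightarrow$(a).} The function $W$ is minimal at $0$. Hence there is a closed ball around $0$ on which (c) holds and $W(x)\le\Gamma\|x\|^2$ for some $\Gamma>0$. While a trajectory stays in this ball, $\frac{\mathrm d}{\mathrm dt}W\le-(\gamma/\Gamma)W$ along it, and so
\[
\|\varphi_t(x)\|^2\le\frac\Gamma\gamma\,e^{-\gamma t/\Gamma}\|x\|^2 .
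\]
For small $x$, this bound keeps the trajectory away from the boundary of the ball, so it holds for all $t\ge0$. \qed

\end{document}
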